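# Multi-Agent Contracts via a Quadratic Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal pays a team of agents, each of whom privately works or shirks, for the success of a project. Dütting, Ezra, Feldman and Kesselheim showed that, for monotone normalized reward functions, the optimal contract can be approximated within a constant factor in polynomial time. Their algorithm uses value queries for submodular rewards, and value and demand queries for XOS rewards.

We give a short, self-contained proof of this theorem, with factor $9+\varepsilon$ in both cases. We charge a team twice the squared sum of the square roots of its costs, and delete agents for as long as this increases reward minus charge. The remaining team can always be incentivized with at most half of its reward. This replaces the scaling lemma for XOS functions on which the original proof rests.

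We also give a short proof of the companion impossibility result: for submodular rewards, a $1.06$-approximation requires exponentially many value and demand queries.

## 1 Introduction

Contract theory asks how to pay for effort that cannot be observed. When a team produces a single outcome [Hol82, BFNW12], the payment that motivates one member depends on who else works. Choosing whom to motivate is therefore a combinatorial problem.

Dütting, Ezra, Feldman and Kesselheim [DEFK23] proved that this problem admits constant-factor approximations for submodular and XOS rewards. The purpose of this paper is to give a simpler proof of their theorem.

**Model.** There is a set $A$ of $n$ agents. Agent $i$ either works, at cost $c_i\ge 0$, or shirks. If the set $S$ works, the project succeeds with probability $f(S)$, and success is worth $1$ to the principal. Throughout, the *reward function* $f$ is monotone and normalized, meaning $f(\emptyset)=0$. The best contract that makes $S$ work gives the principal utility

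$$
g(S)=\Big(1-\sum_{i\in S}\frac{c_i}{f(S)-f(S\setminus\{i\})}\Big)f(S).
$$

The task is to maximize $g$, given oracle access to $f$.

### 1.1 Our Contribution

Our main contribution is a new proof of the approximation theorem [DEFK23, Theorem 3.1].

**Main Result 1** (Theorem 3.1). *For every fixed $\varepsilon>0$, a $(9+\varepsilon)$-approximate contract can be computed in polynomial time, with value queries if $f$ is submodular, and with value and demand queries if $f$ is XOS.*

The original proof has four components that we do not need:

- a scaling lemma, which lowers the value of a set under an XOS function while controlling all of its marginals;
- a classification of the agents by the share that each would require alone;
- an external algorithm for approximate demand queries [SVW17, HFWK19];
- a second analysis, adapted to those approximate queries, for the submodular case.

Our proof consists of four lemmas of a few lines each. It treats the two reward classes together, except for the construction of one list of agents. Table 1 compares the guarantees. Better constants are known for submodular rewards, and our aim is simplicity.

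| | Submodular, value queries | XOS, value and demand queries |
|---|---|---|
| [DEFK23] | about $643$ | about $258$ |
| [FSS26] | $6.128$ | – |
| [DLTW26] | $2.311$ | – |
| This paper | $9+\varepsilon$ | $9+\varepsilon$ ($7+\varepsilon$ by Remark 3.6) |

*Table 1: Approximation factors.*

The full version of [DEFK23] has a second main result, first published in [DEFK25], which says that the factor cannot approach $1$. We give an independent short proof of it as well.

**Main Result 2** (Theorem 4.1). *There is a distribution over submodular instances on which every algorithm that makes $2^{o(n)}$ value and demand queries finds a $1.06$-approximation with probability at most $2^{-\Omega(n)}$. Here the demand oracle breaks ties in a fixed order.*

We do not revisit the results of [DEFK23] on additive and subadditive rewards.

### 1.2 Our Techniques

**Constant factor for submodular and XOS.** Give agent $i$ the *weight* $w_i=\sqrt{c_i}$, and write $w(S)=\sum_{i\in S}w_i$. The argument in [DEFK23] seeks a set $U$ in which every marginal is at least $w_i\sqrt{2f(U)}$. This requires an upper bound on the reward and lower bounds on the marginals at the same time. Under an XOS function, deleting agents can reduce both, and the scaling lemma is there to balance them.

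We instead ask that every marginal be at least $2w_i\,w(U)$. Agent $i$ then needs a share of at most $w_i/(2w(U))$, and these shares sum to $1/2$. The condition holds automatically whenever no single deletion increases

$$
\Phi(S)=f(S)-2\,w(S)^2 .
$$

It therefore suffices to find any set on which $\Phi$ is large, with no regard to its marginals.

To find one, we fix a target weight $\theta$ and price each agent at the increase in the penalty that he would cause in a team of that weight:

$$
p_i=2(\theta+w_i)^2-2\theta^2=4\theta w_i+2c_i .
$$

We collect agents who are worth these prices until their weight reaches $\theta$. The term $2c_i$ pays for the amount by which the last agent overshoots, so large agents need no special treatment in this step. If the target is reached, then $\Phi\ge 2\theta^2$. If it is not reached and $\Phi<2\theta^2$, then the optimum exceeds the best single-agent contract by less than $8\theta^2$.

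**Inapproximability for submodular.** As in [DEFK25], we hide a team with high marginals by lowering the value of its large subsets. Our function is built from sums and truncations, so submodularity needs no calculation. Since values are only lowered, a demand set whose own value is unchanged remains a demand set. Hence demand queries need not be simulated.

### 1.3 Related Work

**The approximation theorem.** The closest work is [DEFK23]; see also the exposition in [Fel25]. From it we take square-root prices, the Cauchy–Schwarz bound on the optimal team, the idea of setting aside one agent of that team, and a geometric search for the right scale. The form of the Cauchy–Schwarz bound that keeps track of the total share appears in [DFGK26, Lemma 3]. The inequality on XOS marginals behind it is from [FKL12]. We reprove these facts below.

Feldman, Gal-Tzur, Ponitka and Schlesinger [FGPS25] extend the theorem to budgets. They recover XOS marginals by a deletion procedure related to the scaling lemma, and they also separate light from heavy agents. For submodular rewards with combinatorial actions, [DEFK25] uses a doubling lemma for equilibria.

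**Sharper constants for submodular rewards.** Feldman, Schlesinger and Shani [FSS26] refine the original framework by guessing the optimal payment as well as the optimal reward. They obtain $6.128$ with value queries and $3.287+\varepsilon$ with value and demand queries.

Dütting, Li, Talgam-Cohen and Wu [DLTW26] obtain $2.311$ with value queries. They alternate greedy refilling with pruning, track the sum of the square roots of the costs, and enumerate agents with large shares. Their pruning is also guided by a quadratic potential, in an analysis that builds on submodularity. Our pruning lemma needs no such assumption. Both of these improvements are stated for submodular rewards and do not cover the XOS half of the theorem.

**Selecting by prices.** Taking part of a demand set until a budget is filled is a standard device in budgeted maximization [BDO12, BCGL12]. Dütting, Feldman, Gal-Tzur and Kesselheim [DFGK26] use a one-pass threshold rule at square-root prices as an approximate demand query for online contracts. Lemma 3.4 records these two known devices.

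To our knowledge, the new steps are the pruning argument for $\Phi$ (Lemma 3.3) and the use of the matching prices (Lemmas 3.2 and 3.5).

**Hardness.** For XOS rewards, value queries alone do not give a constant factor [EFS24]. Unless P = NP, there is no PTAS even for gross-substitutes rewards [FSS26]. The query bound that we reprove is unconditional.

### 1.4 Organization

Section 2 fixes notation. Section 3 proves the approximation theorem. Section 4, which is independent of it, proves the impossibility result.

## 2 Preliminaries

For a vector $x\in\mathbb R^A$, write $x(S)=\sum_{i\in S}x_i$. Write $f(i\mid S)=f(S\cup\{i\})-f(S)$, and let $m_i(S)=f(S)-f(S\setminus\{i\})$ for $i\in S$.

**The contract design problem.** A contract pays agent $i$ an amount $\alpha_i\ge0$ on success and $\beta_i\ge 0$ on failure. The principal chooses a contract together with a set $S$ whose working is a pure Nash equilibrium.

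An agent $i\in S$ is willing to work exactly when $(\alpha_i-\beta_i)\,m_i(S)\ge c_i$. The cheapest contract for $S$ therefore pays the *share* $\alpha_i=c_i/m_i(S)$ to each $i\in S$ on success, and pays nothing else. Unpaid agents outside $S$ gain nothing by working. This gives the utility $g(S)$ of Section 1.

The share is $0$ when $c_i=0$. If some $i\in S$ has $c_i>0=m_i(S)$, then $S$ cannot be incentivized and $g(S)=-\infty$.

Let $S^\star$ maximize $g$, so that $g(S^\star)\ge g(\emptyset)=0$. A set $S$ is a *$\rho$-approximation* if $\rho\, g(S)\ge g(S^\star)$. The best utility from at most one agent is

$$
\gamma=\max_{|S|\le1}g(S)=\max\Big\{0,\ \max_{i\in A}\big(f(\{i\})-c_i\big)\Big\}.
$$

**Classes of reward functions.** The function $f$ is *submodular* if $f(i\mid S)\ge f(i\mid T)$ whenever $S\subseteq T$ and $i\notin T$. It is *XOS* if it is the pointwise maximum of finitely many nonnegative additive functions. Every monotone normalized submodular function is XOS [LLN06].

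We use two properties of an XOS function:

$$
f(S\cup T)\le f(S)+f(T)
\qquad\text{and}\qquad
\sum_{i\in S}m_i(S)\le f(S). \tag{1}
$$

For the first, take an additive $a\le f$ with $a(S\cup T)=f(S\cup T)$, and use $a(S\cup T)\le a(S)+a(T)$. For the second, take an additive $a\le f$ with $a(S)=f(S)$, and sum the inequalities $m_i(S)\le a(S)-a(S\setminus\{i\})=a_i$.

**Primitives for accessing $f$.** A *value query* returns $f(S)$ for a given set $S$. A *demand query* at prices $p\in\mathbb R^A_{\ge0}$ returns a set maximizing $f(S)-p(S)$. Like the algorithm of [DEFK23], ours takes square roots. We treat real arithmetic as exact and of unit cost.

## 3 Constant Factor for Submodular and XOS

**Theorem 3.1.** *Let $f$ be monotone and normalized, and let $\varepsilon\in(0,1]$. A $(9+\varepsilon)$-approximation to the optimal contract can be computed deterministically, in time polynomial in $n$ and $1/\varepsilon$,*

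1. *with value queries, if $f$ is submodular;*
2. *with value and demand queries, if $f$ is XOS.*

Throughout this section, for a parameter $\theta>0$, we use

$$
w_i=\sqrt{c_i},\qquad \Phi(S)=f(S)-2w(S)^2,\qquad p_i=4\theta w_i+2c_i .
$$

### 3.1 Bounding the Benchmark

We first compare the optimal utility with the surplus available at prices $p$.

**Lemma 3.2.** *If $f$ is XOS, then $g(S^\star)\le n\gamma$, and for every $\theta>0$,*

$$
g(S^\star)\le \gamma+4\theta^2+\max_{R\subseteq A}\big(f(R)-p(R)\big).
$$

*Proof.* We may assume $S^\star\neq\emptyset$. The shares of $S^\star$ are finite and satisfy $c_i=\alpha_i\,m_i(S^\star)$. By Cauchy–Schwarz and (1),

$$
w(S^\star)^2\le\Big(\sum_{i\in S^\star}\alpha_i\Big)\Big(\sum_{i\in S^\star}m_i(S^\star)\Big)\le \alpha(S^\star)\,f(S^\star).
$$

Hence

$$
g(S^\star)\le f(S^\star)-w(S^\star)^2. \tag{2}
$$

By (1) and $w(S^\star)^2\ge c(S^\star)$, the right side is at most $\sum_{i\in S^\star}(f(\{i\})-c_i)\le n\gamma$.

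For the second bound, let $j$ be a heaviest agent of $S^\star$, and let $R=S^\star\setminus\{j\}$. Then $w_j\,w(R)\ge c(R)$. Also $w(R)^2\ge4\theta w(R)-4\theta^2$, because $(w(R)-2\theta)^2\ge0$. Therefore

$$
w(S^\star)^2=c_j+2w_j\,w(R)+w(R)^2\ \ge\ c_j+p(R)-4\theta^2 .
$$

Substitute this and $f(S^\star)\le f(\{j\})+f(R)$ into (2), and use $f(\{j\})-c_j\le\gamma$. ∎

### 3.2 Pruning a Set

To *prune* a set, delete one agent at a time for as long as some deletion strictly increases $\Phi$. This takes $O(n^2)$ value queries. The next lemma needs neither submodularity nor the XOS property.

**Lemma 3.3.** *If pruning $P$ yields $U$, then $g(U)\ge\frac12\Phi(P)$.*

*Proof.* Let $W=w(U)$. Deleting an agent $i\in U$ does not increase $\Phi$, so

$$
m_i(U)\ \ge\ 2W^2-2(W-w_i)^2\ =\ 2w_i(2W-w_i)\ \ge\ 2w_iW .
$$

Thus each agent with $c_i>0$ has share $w_i^2/m_i(U)\le w_i/(2W)$, and the other agents have share $0$. The shares sum to at most $\frac12$. Hence $g(U)\ge\frac12f(U)\ge\frac12\Phi(U)\ge\frac12\Phi(P)$. ∎

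### 3.3 Computing a Good Set via Prices

It remains to find a set with large $\Phi$. The next lemma is the only place where the two cases of the theorem differ.

**Lemma 3.4.** *In either case of Theorem 3.1, given prices $p\ge0$, one can compute in polynomial time an ordered set $T\subseteq A$ such that*

- *(a) $f(P)\ge p(P)$ for every prefix $P$ of $T$;*
- *(b) $f(T)\ge f(R)-p(R)$ for every $R\subseteq A$.*

*Proof.* For XOS $f$, let $T$ be a demand set, in any order. Then (b) is immediate. For $P\subseteq T$, the set $T$ has at least the surplus of $T\setminus P$. So $p(P)\le f(T)-f(T\setminus P)\le f(P)$ by (1), which gives (a).

For submodular $f$, start from the empty list and scan the agents once. Append agent $i$ if his marginal contribution to the current list is at least $p_i$. Summing these marginals gives (a). By submodularity, every rejected agent has $f(i\mid T)<p_i$ for the final list $T$. Hence

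$$
f(R)\le f(T\cup R)\le f(T)+\sum_{i\in R\setminus T}f(i\mid T)\le f(T)+p(R),
$$

which gives (b). ∎

Given $\theta>0$, compute $T$ at the prices $p_i=4\theta w_i+2c_i$. Let $P_\theta$ be the shortest prefix of $T$ of weight at least $\theta$. If $w(T)<\theta$, let $P_\theta=T$.

**Lemma 3.5.** *In either case of Theorem 3.1, if $\Phi(P_\theta)<2\theta^2$, then $g(S^\star)<\gamma+8\theta^2$.*

*Proof.* Write $P=P_\theta$ and $W=w(P)$. Suppose that $W\ge\theta$, and let $j$ be the last agent of $P$. Since $P$ is the shortest such prefix, $0\le W-\theta<w_j$, so $(W-\theta)^2\le c(P)$. By (a),

$$
\Phi(P)\ \ge\ 4\theta W+2c(P)-2W^2\ =\ 2\theta^2+2c(P)-2(W-\theta)^2\ \ge\ 2\theta^2,
$$

contrary to the hypothesis.

So $W<\theta$ and $P=T$, and therefore $f(T)=\Phi(P)+2W^2<4\theta^2$. By Lemma 3.2 and (b),

$$
g(S^\star)\le\gamma+4\theta^2+f(T)<\gamma+8\theta^2. \qquad ∎
$$

### 3.4 Putting It All Together

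The algorithm starts from the best contract for at most one agent and repeatedly tries to improve it.

> **Algorithm 1**
>
> 1. Let $B$ maximize $g$ among sets of size at most one. If $g(B)=0$, return $B$.
> 2. Set $\theta=\sqrt{(1+\varepsilon/8)\,g(B)}$. Compute $P_\theta$ and prune it to obtain $U$.
> 3. If $g(U)\ge\theta^2$, replace $B$ by $U$ and go to Step 2. Otherwise return $B$.

*Proof of Theorem 3.1.* Initially $g(B)=\gamma$, and by Lemma 3.2 we always have $g(B)\le g(S^\star)\le n\gamma$. If $\gamma=0$, then Step 1 returns an optimal set.

Otherwise, each replacement multiplies $g(B)$ by at least $1+\varepsilon/8$. So there are at most $1+\log_{1+\varepsilon/8}n$ rounds. Each takes polynomial time, $O(n^2)$ value queries and, in the XOS case, one demand query.

In the last round $g(U)<\theta^2$, so $\Phi(P_\theta)<2\theta^2$ by Lemma 3.3. Lemma 3.5 now gives

$$
g(S^\star)<\gamma+8\theta^2\le g(B)+(8+\varepsilon)\,g(B)=(9+\varepsilon)\,g(B). \qquad ∎
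$$

**Remark 3.6.** With demand queries, the same algorithm achieves $7+\varepsilon$. At the end of the proof of Lemma 3.5, $T$ is then a demand set with $w(T)<\theta$, so $p(T)\ge 2w(T)^2$. Thus

$$
\max_R\big(f(R)-p(R)\big)=f(T)-p(T)\le\Phi(T)<2\theta^2,
$$

and Lemma 3.2 gives $g(S^\star)<\gamma+6\theta^2$.

## 4 Inapproximability Result for Submodular

In this section the demand oracle returns the first maximizer in a fixed order of the subsets of $A$.

**Theorem 4.1.** *Let $n\ge32$ and $k=\lfloor n/32\rfloor$. There is a distribution over $n$-agent instances with monotone normalized submodular rewards with the following property. Every randomized algorithm that makes at most $q$ value and demand queries returns a $1.06$-approximation with probability at most $(q+n+1)\,4^{-k}$.*

*Proof.* **The instances.** Every agent has cost $1/(15k)$. For a uniformly random set $T$ of size $4k$, define

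$$
u_T(S)=|S\setminus T|+\tfrac12|S\cap T|+\tfrac12\min\{|S\cap T|,\,2k\},
$$

$$
f_T(S)=|S|+\min\{u_T(S),\,3k\},\qquad f_0(S)=|S|+\min\{|S|,\,3k\}.
$$

Nonnegative sums and truncations of monotone submodular functions are monotone submodular, so $f_T$ and $f_0$ are too. Dividing all rewards and costs by $2n$ puts the rewards in $[0,1]$ and changes no approximation ratio. Let $g_T$ and $g_0$ be the corresponding utilities.

**The gap.** Under $f_T$, the set $T$ has value $7k$ and all its marginals equal $3/2$. Hence

$$
g_T(T)=7k\big(1-\tfrac{8}{45}\big)>5.75k.
$$

Under $f_0$, consider a set $X$ of size $s$. If $s\le3k$, its marginals equal $2$, and $g_0(X)=2s\big(1-\frac{s}{30k}\big)\le5.4k$. If $s>3k$, its marginals equal $1$, and

$$
g_0(X)=\frac{(s+3k)(15k-s)}{15k}\le\frac{(9k)^2}{15k}=5.4k.
$$

So $1.06\,g_0(X)<g_T(T)$ for every $X$.

**The functions rarely differ.** We have $|S|-k\le u_T(S)\le|S|$, with equality on the right when $|S\cap T|\le2k$. Hence $f_T\le f_0$. Moreover, $f_T(S)\ne f_0(S)$ requires both $|S|<4k$ and $|S\cap T|>2k$. A union bound over the subsets of $S$ of size $2k$ gives, for every fixed $S$,

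$$
\Pr_T\big[f_T(S)\neq f_0(S)\big]\le 2^{4k}\,(4k/n)^{2k}\le4^{-k}.
$$

**The algorithm cannot tell them apart.** Fix the algorithm's random bits, run it on $f_0$, and let $X$ be its output. Collect the sets whose values it queries, the demand sets it receives, the set $X$, and the sets $X\setminus\{i\}$ for $i\in X$. These at most $q+n+1$ sets do not depend on $T$. With probability at least $1-(q+n+1)4^{-k}$, the functions $f_T$ and $f_0$ agree on all of them.

In that event the run on $f_T$ receives the same answers, by induction on the queries. This is clear for a value query. For a demand query, let $D$ be the answer under $f_0$. Since $f_T\le f_0$ with equality at $D$, the maximizers under $f_T$ include $D$ and are all maximizers under $f_0$. So $D$ is again the first maximizer.

The output on $f_T$ is therefore $X$, and $g_T(X)=g_0(X)<g_T(T)/1.06$. Averaging over the random bits completes the proof. ∎
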